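# Testing in mixed-effects FANOVA with a fixed number of subjects: minimax rates set by the mother wavelet

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abramovich and Angelini (2006) showed that the global trend in a mixed-effects FANOVA model can be tested at the white noise rate when the random effects are no larger than the noise. We fix the number of subjects and the known law of the random effects, and let only the noise level $\eta$ tend to zero. The random effects are built from a Daubechies wavelet with $N\ge2$ vanishing moments and Sobolev exponent $v$. A coefficient on level $j$ is non-zero with probability $\min(1,c_22^{-bj})$, $c_2\ge1$, and is then Gaussian with variance $c_12^{-aj}$. The white noise rate is now unattainable, and we determine what replaces it over Besov balls $B^s_{2,q}$ with $s\ne v$. For $s<v$ no vanishing separation can be detected. For $s>v$ and $b>0$ the minimax rate is $\eta^{1-v/s}$, even with one subject. For $s>v$ and $b=0$ there is no rate if $a<2N$, a logarithmic rate if $a=2N$, and an explicit polynomial rate, depending on both $N$ and $v$, if $a>2N$.

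*MSC:* Primary 62G10; Secondary 62G20, 42C40

*Keywords:* Daubechies wavelets; Functional analysis of variance; Minimax testing; Mixed effects; Transfer operator

## 1. Introduction

Many experiments record curves very accurately on a few individuals. The main obstacle to inference on the population trend is then the variation between individuals rather than the measurement error. The orthosis data of Abramovich and Angelini (2006), with seven subjects who differ by far more than the noise, are an example.

Minimax detection of a signal in white noise goes back to Ingster (1982), and Spokoiny (1996) constructed optimal wavelet tests over Besov balls. Abramovich and Angelini (2006) carried these results over to *functional analysis of variance* (FANOVA) with random effects whose wavelet coefficients have spike-and-slab distributions. They obtained the white noise rate under two conditions: the variances of the random coefficients are at most of the order of the noise variance, and the mother wavelet is smoother than the trend.

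With a fixed number of subjects, the first condition makes the random effects vanish together with the noise. The second is usually harmless, because the statistician chooses the wavelet. In this model, however, the same wavelet generates the random effects, so its regularity is an assumption about the data.

Inference with wavelet random effects was developed further by Antoniadis and Sapatinas (2007), and Giacofci et al. (2018) gave minimax bounds for estimation, again with a wavelet smoother than the signal. Laurent et al. (2012) and Chhor et al. (2022) obtained detection rates under unequal variances for alternatives described in the basis that diagonalizes the noise. Over broad classes of random effects, the minimax rates for $m$ subjects contain a term $m^{-1/2}$, both in estimation (Cai and Yuan, 2011) and in testing (Mostafaiy and Dawood, 2026). None of these results gives a vanishing rate when $m$ and the random effects are fixed.

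We study that regime for Daubechies wavelets with $N\ge2$ vanishing moments, assuming that the law of the random effects is known and that their coarsest coefficient is always present. The white noise rate is then lost by a power of the noise level. If the wavelet is smoother than the trend, there is no rate at all. If it is rougher, a single curve can suffice, and over $B^s_{2,q}$ we find the rates up to constants. Their exponents involve the leading eigenvalue of the transfer operator of the wavelet filter.

The reason is that a rough wavelet leaves a trace at high frequencies, where a smooth trend is negligible. Estimating a known singularity from such a trace is familiar from partially linear models (Speckman, 1988; Eubank and Speckman, 1994). Here infinitely many singular components overlap, and in the sparse case their positions are unknown. We separate them by a recursion from fine to coarse levels. We use the Fourier description of shift-invariant spaces (de Boor et al., 1994) and the transfer operator approach to wavelet regularity (Eirola, 1992; Villemoes, 1992; Fan and Lau, 1998). The lower bounds are two-point arguments in the manner of Donoho and Liu (1991).

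Section 2 describes the model. Section 3 constructs the tests and states their rates, which Section 4 evaluates in examples. Section 5 discusses limitations, and the appendix contains the proofs.

## 2. Testing with non-vanishing random effects

### 2.1. The model

We observe
$$
dY_{i,l}(t)=m_i(t)\,dt+V_l(t)\,dt+\varepsilon\,dW_{i,l}(t),\qquad i\le r,\quad l\le m,\quad t\in[0,1],\tag{1}
$$
where the random effects $V_l$ and the Wiener processes $W_{i,l}$ are all independent. The *global trend* $\mu$ is defined by $r^{-1}\sum_i m_i=m_0+\mu$, with $m_0$ constant and $\int\mu=0$.

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be periodized orthonormal wavelets. The coefficients of the average curve are
$$
\bar Y_{jk}=\mu_{jk}+\bar V_{jk}+\eta\xi_{jk},\qquad \eta=\varepsilon/\sqrt{rm},\tag{2}
$$
with independent standard normal $\xi_{jk}$. Throughout, $r,m\ge1$ are fixed and $\eta\to0$. Our tests use only (2), while our lower bounds hold for all tests based on (1).

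### 2.2. The alternative set

Write $\|\cdot\|$ for the $L_2$-norm. We test
$$
H_0:\mu\equiv0\quad\text{versus}\quad H_1:\mu\in\mathcal F(\rho)=\Big\{\mu\in B^s_{p,q}(M):\int\mu=0,\ \|\mu\|\ge\rho\Big\},\tag{3}
$$
where $B^s_{p,q}(M)$ is a ball in the periodic Besov space, $s>0$ and $1\le q\le\infty$. Except in Corollary 1, $p=2$.

Let $e_\omega(t)=e^{2\pi\mathrm i\omega t}$, and let $\Delta_K$ be the projection onto the integer frequencies in $\mathcal B_K=[2^K,2^{K+1})$. For real $f$ with zero mean, the $B^s_{2,q}$-norm is equivalent to the $\ell_q$-norm of $(2^{Ks}\|\Delta_Kf\|)_{K\ge0}$. In particular, the alternative does not depend on $\psi$.

### 2.3. The random effects and their wavelet

As in Abramovich and Angelini (2006), the coefficients of $V_l$ are independent, with
$$
V_{jk,l}\sim\pi_j\mathrm N(0,\tau_j^2)+(1-\pi_j)\delta_0,\qquad \tau_j^2=c_12^{-aj},\qquad\pi_j=\min(1,c_22^{-bj}).\tag{4}
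$$
The parameters $a,b\ge0$, $c_1>0$ and $c_2\ge1$ are known and do not depend on $\eta$. Thus $\pi_0=1$, as in the simulations of that paper, and $b=0$ gives a Gaussian process. The scaling coefficients have an arbitrary law, independent of the rest, and play no role.

The mother wavelet $\psi$ and the scaling function $\varphi$ are those of Daubechies (1992) with $N\ge2$ vanishing moments, for any choice of phase. Put
$$
\Lambda(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k,\qquad L(x)=\Lambda(\sin^2\pi x)^{1/2},\qquad H(x)=|\cos\pi x|^NL(x).
$$
Then $L\ge1=L(0)$ and $H(x)^2+H(x+\frac12)^2=1$. With $\hat\varphi(x)=\int\varphi(t)e^{-2\pi\mathrm ixt}dt$,
$$
|\hat\varphi(x)|=\prod_{k\ge1}H(2^{-k}x)=\Big|\frac{\sin\pi x}{\pi x}\Big|^N\prod_{k\ge1}L(2^{-k}x),\qquad|\hat\psi(x)|=H\Big(\frac{x+1}2\Big)\Big|\hat\varphi\Big(\frac x2\Big)\Big|.\tag{5}
$$
For $\kappa=1,2$, let $\lambda_\kappa$ be the spectral radius of the transfer operator
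$$
T_\kappa f(x)=\sum_{y:\ 2y=x\ (\mathrm{mod}\ 1)}L(y)^\kappa f(y)
$$
on continuous functions on the circle. The Sobolev exponent of $\psi$ is (Eirola, 1992; Villemoes, 1992)
$$
v=N-\tfrac12\log_2\lambda_2.\tag{6}
$$
The proofs use (6) as the definition of $v$.

## 3. Main results

### 3.1. Background

For a test $\Phi$, put $\alpha(\Phi)=\mathbb P_0(\Phi=1)$ and $\beta(\Phi,\rho)=\sup_{\mu\in\mathcal F(\rho)}\mathbb P_\mu(\Phi=0)$.

**Definition 1.** A function $\rho(\eta)\to0$ is the *minimax rate of testing* if

(i) $\inf_\Phi[\alpha(\Phi)+\beta(\Phi,\rho')]\to1$ whenever $\rho'=o(\rho)$;

(ii) for all $\alpha,\beta>0$ there are a constant $c$ and tests with $\alpha(\Phi)\le\alpha+o(1)$ and $\beta(\Phi,c\rho)\le\beta+o(1)$.

We say that *no rate exists* if (i) holds with $\rho\equiv1$.

The white noise rate, attained by Abramovich and Angelini (2006) under their conditions, is
$$
\eta^{4s''/(4s''+1)},\qquad s''=\min\Big(s,\ s-\frac1{2p}+\frac14\Big).\tag{7}
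$$

Below, $C$ and the constants in $\asymp$ may depend on the fixed parameters, but not on $\eta$, $\mu$, levels or positions. Inner products are linear in the first argument.

Let $P_n$ be the projection onto the span of $1$ and the $\psi_{jk}$ with $j<n$, and let $Q_n=P_{n+1}-P_n$. A discrete Fourier transform of the scaling functions on level $n$ gives the following orthonormal basis of the range of $P_n$:
$$
E_{n,z}=\sum_{\omega\equiv z\ (\mathrm{mod}\ 2^n)}\hat\varphi(2^{-n}\omega)e_\omega,\qquad z\in I_n=\mathbb Z\cap(-2^{n-1},2^{n-1}].
$$
Here $E_{n,0}=1$, and $\psi_{00}$ is a unimodular multiple of $E_{1,1}$. Define also
$$
\mathcal A_Jf=\sum_{z\in I_J}\frac{\langle f,E_{J,z}\rangle}{\langle e_z,E_{J,z}\rangle}\,e_z .
$$

**Lemma 1.**

(a) *We have $1\le v<N-\frac12$, and $\lambda_1\le2^{N-v+1/2-\zeta}$ for some $\zeta\in(0,\frac12]$.*

(b) *For $K\ge n$ and $z\in I_n$, $\ \|\Delta_KE_{n,z}\|\asymp|2^{-n}z|^N2^{-v(K-n)}$.*

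(c) *If $u=\Delta_Ku$, then $\|Q_iu\|\le C2^{-v(K-i)_+}\|u\|$ for all $i\ge0$.*

(d) *For $f\in L_2$ and $\mu\in B^s_{2,q}(M)$, $\ \|\mathcal A_Jf-\mu\|\le C\|f-P_J\mu\|+C2^{-Js}$.*

For $K\ge n$ and $z\neq0$, part (b) allows us to define
$$
u_z^{n,K}=\frac{\Delta_KE_{n,z}}{\|\Delta_KE_{n,z}\|^2},\qquad\text{so that}\qquad P_nu_z^{n,K}=E_{n,z}.\tag{8}
$$
The identity holds because different $z$ use disjoint frequencies. Thus the first $n$ levels of the random effect cannot tell $u_z^{n,K}$ from $E_{n,z}$, although $u_z^{n,K}$ contains only high frequencies.

Both of our tests are built from an estimator $\tilde f$ of $P_J\mu$ and have the form
$$
\Phi^*=\mathbf 1\{\|\mathcal A_J\tilde f\|>c_0\rho(\eta)\}.\tag{9}
$$

### 3.2. Minimax test for sparse random effects

Let $b>0$ and $s>v$. Put $\theta=\mu/\eta$, $X_{jk}=\bar Y_{jk}/\eta$ and
$$
J=\lfloor s^{-1}\log_2\eta^{-1}\rfloor,\qquad d_j=2^{v(J-j)_+},\qquad\vartheta=\tfrac14\min(b,\zeta),\qquad t_j=2^{\vartheta j}d_j .
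$$
The next lemma recovers each coefficient of a smooth function from finer ones, with little weight on any single much finer coefficient.

**Lemma 2.** *For all $j,k$ and $\ell\ge1$ there are finitely many real weights $w_{ih}=w^{jk\ell}_{ih}$, with $i\ge j+\ell$ and $0\le h<2^i$, such that for every $\mu\in B^s_{2,q}(M)$*
$$
\Big|\theta_{jk}-\sum_{i,h}w_{ih}\theta_{ih}\Big|\le C_\ell d_j,\tag{10}
$$
$$
\sum_{i,h}w_{ih}^2\le C_\ell d_j^2,\qquad\sum_hw_{ih}^2\le C_\ell d_j^2/d_i^2,\tag{11}
$$
$$
|w_{ih}|\le C_\ell2^{-\zeta(i-j)}d_j/d_i.\tag{12}
$$

Let $R=\lceil1/\vartheta\rceil$. By (12), $t_i|w_{ih}|\le C_\ell2^{-(\zeta-\vartheta)(i-j)}t_j$. We can therefore fix integers $1=\ell_1<\dots<\ell_{2R}$, independent of $j,k,\eta$, such that
$$
8t_i|w^{jk\ell_g}_{ih}|\le\frac{t_j}{3R}\qquad\text{for }i\ge j+\ell_{g+1},\quad g<2R.\tag{13}
$$

Let $F_i$ be the law of $\bar V_{ih}/\eta$, and let $\bar\pi_i=\mathbb P(\bar V_{ih}\ne0)\le mc_22^{-bi}$. Take a constant $j_0$ with $\bar\pi_i\le\frac14$ for $i\ge j_0$. On these levels $F_i$ has the convolution inverse $F_i^{-1}=\sum_{k\ge0}(\delta_0-F_i)^{*k}$, and $F_i^{-1}-\delta_0$ has total variation norm at most $4\bar\pi_i$. With $[x]_t=\max(-t,\min(x,t))$, define the score
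$$
\chi_i(x)=\int[x+y]_{2t_i}\,F_i^{-1}(dy).
$$

Choose $j_1>\max(J,j_0)$ so large that $2^{\vartheta j_1}\ge\|\mu\|/\eta$ throughout the ball, and set $\tilde\theta_{jk}=0$ for $j\ge j_1$. For $j=j_1-1,\dots,j_0$, define successively
$$
\tilde\theta_{jk}=\operatorname*{median}_{1\le g<2R}\ \sum_{i,h}w^{jk\ell_g}_{ih}Z_{ih},\qquad\text{where}\quad Z_{ih}=\tilde\theta_{ih}+\chi_i(X_{ih}-\tilde\theta_{ih}).\tag{14}
$$
For $j<j_0$, let $\tilde\theta_{jk}$ be the single sum with $\ell=j_0-j$. Finally, put $\tilde f=\eta\sum_{j<J}\sum_k\tilde\theta_{jk}\psi_{jk}$.

The variable $Z_{ih}$ is a one-step Huber estimate (Bickel, 1975), with the bias due to the random effect removed. Its starting value uses only finer levels and is therefore independent of $X_{ih}$.

**Theorem 1.** *Consider testing (3) with $p=2$ in the model of Section 2, so that $N\ge2$, $c_2\ge1$ and $r,m$ are fixed. Let $a\ge0$ be arbitrary.*

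(a) *If $s<v$, or if $s=v$ and $q=\infty$, then no rate exists for any $b\ge0$.*

(b) *If $s>v$ and $b>0$, the minimax rate of testing is*
$$
\rho(\eta)=\eta^{1-v/s}.
$$
*It is attained by (9) and (14) with suitable constants $j_0$ and $c_0$. The lower bound (i) also holds for $b=0$.*

**Corollary 1.** *In the model of Section 2, let $a,b\ge0$, $1\le p,q\le\infty$ and $sp>1$. There is $\gamma'<4s''/(4s''+1)$ such that $\inf_\Phi[\alpha(\Phi)+\beta(\Phi,\eta^{\gamma'})]\to1$.*

Thus the variance condition of Abramovich and Angelini (2006) cannot be dropped for any of their Besov balls. It is stated there as a bound on $\limsup_jr\tau_j^2/\varepsilon^2$. Their proof uses a bound uniform in $j$ and $\eta$, and Corollary 1 with $a>0$ shows that the upper limit alone is not enough.

**Remark 1.** The upper bound in Theorem 1(b) does not use $c_2\ge1$, and it holds for any known slab distributions. For $c_2<1$, conditioning on all $V_{00,l}$ being non-zero gives (i) with "$\to1$" replaced by "$\ge c_2^m-o(1)$". The rate is then unchanged at error levels with $\alpha+\beta<c_2^m$.

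### 3.3. Minimax test for Gaussian random effects

When $b=0$ every coefficient is contaminated, and the vanishing moments also matter. Let $s>v$ and $A=a/2\ge N$. Put
$$
\sigma=\min(s,A),\qquad J=\lfloor\sigma^{-1}\log_2\eta^{-1}\rfloor,\qquad n_*=\Big\lfloor J\,\frac{\sigma-v}{A-v}\Big\rfloor\le J.\tag{15}
$$
Write $Y(f)=\sum_{j,k}\bar Y_{jk}\langle\psi_{jk},f\rangle$, and for $n\le J$ let
$$
\tilde f_n=\sum_{z\in I_n\setminus\{0\}}Y(E_{n,z}-u_z^{n,J})\,E_{n,z}+\sum_{n\le j<J}\sum_k\bar Y_{jk}\psi_{jk}.\tag{16}
$$
If $A>N$, take $\tilde f=\tilde f_{n_*}$. If $A=N$, let $\tilde f$ be the average of the $\tilde f_n$ over $n_1\le n<2n_1$, where $n_1=\lfloor n_*/3\rfloor$.

**Theorem 2.** *Consider testing (3) with $p=2$ in the model of Section 2, with $b=0$ and $s>v$.*

(a) *If $a<2N$, no rate exists.*

(b) *If $a=2N$, the minimax rate of testing is $(\ln\eta^{-1})^{-1/2}$.*

(c) *If $a>2N$, the minimax rate of testing is $\eta^\gamma$, where*
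$$
\gamma=\Big(1-\frac v{\min(s,a/2)}\Big)\,\frac{a-2N}{a-2v}.
$$

*The rates in (b) and (c) are attained by (9) and (16) with a suitable $c_0$.*

**Remark 2.** In Theorems 1(b), 2(b) and 2(c), the proofs show that $\mathcal A_J\tilde f$ estimates $\mu$ within $c_0\rho(\eta)$, with any prescribed confidence and uniformly over the ball. A faster estimator would contradict (i). In contrast to the white noise model, testing and estimation therefore have the same rate.

## 4. Examples

For $N=2$ we have $L(x)^2=2-\cos2\pi x$. Hence $T_21=4$ and $v=1$. For $N=3$, the operator $T_2$ preserves the span of $1$ and $\cos2\pi x$, where its eigenvalues are $9$ and $-4$. This gives $v=3-\log_23\approx1.415$. The table lists the resulting exponents of $\eta$.

| $N$ | $s$ | White noise (7) | $b>0$, any $a$ | $b=0$, $a=8$ |
|---|---|---|---|---|
| 2 | 2 | 8/9 | 1/2 | 1/3 |
| 2 | 4 | 16/17 | 3/4 | 1/2 |
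| 3 | 2 | 8/9 | 0.292 | 0.113 |
| 3 | 4 | 16/17 | 0.646 | 1/4 |

Changing only the mother wavelet, with the alternative and the law (4) unchanged, changes the minimax exponent. As $s$ grows, the sparse exponent tends to one. The Gaussian exponent stops at $1-2N/a$ once $s\ge a/2$.

## 5. Concluding remarks

With a fixed number of subjects, the regularity of the wavelet decides whether a vanishing trend can be detected. The upper bounds rely on exact knowledge of that wavelet. They establish the information limits of model (4), and we make no claim of robustness to a wrong basis.

We have not determined the exact rates for $p\ne2$, for $s=v$ with $q<\infty$, or for $b=0$ with $c_2<1$. Other wavelet families and adaptation to unknown parameters are also left open.

## Appendix

The lower bounds rest on the following lemma. The proofs of all three lemmas come at the end.

**Lemma 3.** *Suppose that for all small $\eta$ there is a real function $f=f_1+f_2$ with zero mean, where $f_1$ is a finite real combination of wavelets from levels with $\pi_j=1$, and*
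$$
\|f\|\ge\rho/C,\qquad\|f\|_{B^s_{2,q}}\le C,\qquad\sum_j\tau_j^{-2}\|Q_jf_1\|^2\le C,\qquad\|f_2\|\le C\eta.
$$
*Then condition (i) holds for $\rho$.*

**Proof of Theorem 1.** *Lower bounds.* By Lemma 1(b), $\|\Delta_i\psi_{00}\|\le C2^{-vi}$. In case (a), $\psi_{00}$ therefore belongs to $B^s_{2,q}$, and Lemma 3 applies with $f=f_1=\psi_{00}$ and $\rho=1$.

In case (b), take $f_1=\rho\psi_{00}$. Since $\rho\asymp\eta2^{vJ}$,
$$
\|f_1\|\asymp\rho,\qquad\|\Delta_if_1\|\le C\eta2^{v(J-i)}\quad(i\ge1).\tag{17}
$$
Let $f$ be $f_1$ with the frequencies $|\omega|\ge2^J$ removed. Then $\|f-f_1\|\le C\eta=o(\rho)$. Since $s>v$,
$$
\|f\|_{B^s_{2,q}}\le C\rho+C\eta\sum_{i<J}2^{is+v(J-i)}\le C\rho+C\eta2^{Js}\le C.
$$
Lemma 3 gives (i), for any $b\ge0$.

*Upper bound. Step 1: the score.* For $i\ge j_0$ we have $|\chi_i(x)-[x]_{2t_i}|\le8\bar\pi_it_i$, and so $|\chi_i|\le4t_i$. Let $U\sim F_i$ and $\xi\sim\mathrm N(0,1)$ be independent. By construction, $\mathbb E\chi_i(x+U+\xi)=\mathbb E[x+\xi]_{2t_i}$. For $|x|\le t_i$ it follows that
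$$
|\mathbb E\chi_i(x+U+\xi)-x|\le\mathbb E(|\xi|-t_i)_+\le Ce^{-t_i^2/2}.\tag{18}
$$
Splitting according to whether $U=0$, and using $2\vartheta\le b/2$, we also get
$$
\mathbb E(\chi_i(x+U+\xi)-x)^2\le2+2(8\bar\pi_it_i)^2+25\bar\pi_it_i^2\le C(1+2^{-bi/2}d_i^2).\tag{19}
$$

*Step 2: a martingale.* Let $\mathcal G_i$ be generated by the observations on levels greater than $i$. For $i\ge j_0$ the $\tilde\theta_{ih}$ are $\mathcal G_i$-measurable. Define
$$
\Omega_i=\Big\{\max_h|\tilde\theta_{ih}-\theta_{ih}|\le t_i\Big\},\qquad D_{ih}=\mathbf 1_{\Omega_i}\big(Z_{ih}-\mathbb E[Z_{ih}\mid\mathcal G_i]\big).
$$
The event $\Omega_i$ is certain for $i\ge j_1$. Given $\mathcal G_i$, the $D_{ih}$ are independent and centred. Listed by decreasing level, they form a martingale difference sequence with $|D_{ih}|\le8t_i$.

Fix $j,k,\ell$ with $j+\ell\ge j_0$. By (11) and (19), the conditional variances of the terms of $\sum w_{ih}D_{ih}$ add up to at most
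$$
C\sum_{i,h}w_{ih}^2(1+2^{-bi/2}d_i^2)\le C'_\ell d_j^2.\tag{20}
$$
On $\bigcap_{i\ge j+\ell}\Omega_i$, relations (10), (11), (18) and $t_i\ge2^{\vartheta i}$ give
$$
\Big|\sum w_{ih}Z_{ih}-\theta_{jk}-\sum w_{ih}D_{ih}\Big|\le C_\ell d_j+C\Big(\sum w_{ih}^2\Big)^{1/2}\Big(\sum_i2^ie^{-t_i^2}\Big)^{1/2}\le C'_\ell d_j.\tag{21}
$$
These constants do not depend on $j_0$.

*Step 3: levels $j\ge j_0$.* Take $j_0$ so large that $C'_{\ell_g}\le2^{\vartheta j_0}/3$ for all $g$. Then the bound (21) is at most $t_j/3$ for $\ell=\ell_g$. Write
$$
\sum w^{jk\ell_g}_{ih}D_{ih}=S'_g+S''_g,
$$
where $S'_g$ contains the levels $j+\ell_g\le i<j+\ell_{g+1}$ and $S''_g$ contains the finer ones. On $\bigcap_{i>j}\Omega_i$, the median (14) can miss $\theta_{jk}$ by more than $t_j$ only if at least $R$ of the $|S'_g|$, or at least one of the $|S''_g|$, exceed $t_j/3$.

Conditionally on the levels $i\ge j+\ell_{g+1}$, Chebyshev's inequality and (20) bound the probability of $|S'_g|>t_j/3$ by $C2^{-2\vartheta j}$. Those levels determine $S'_{g'}$ for every $g'>g$. By successive conditioning, the first possibility has probability at most $\binom{2R-1}{R}(C2^{-2\vartheta j})^R\le C2^{-2j}$.

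For the second we use Freedman's (1975) inequality in the following form. If a martingale $S$ starts at zero, has increments bounded by $B$ and has total conditional variance at most $W$, then
$$
\mathbb P(|S|\ge x)\le2\Big(\frac{eW}{Bx}\Big)^{x/B}.
$$
By (13) and (20), this applies to $S''_g$ with $B=t_j/(3R)$, $x=t_j/3$ and $W=Cd_j^2$. It again gives the bound $C2^{-2R\vartheta j}\le C2^{-2j}$.

Summing over $k$, we obtain $\mathbb P(\Omega_j^c\cap\bigcap_{i>j}\Omega_i)\le C2^{-j}$. Hence $\Omega=\bigcap_{j\ge j_0}\Omega_j$ satisfies $\mathbb P(\Omega^c)\le C2^{-j_0}$, with $C$ independent of $j_0$.

*Step 4: conclusion.* Since $v\ge1$ and $\vartheta\le\frac18$, on $\Omega$ we have
$$
\sum_{j_0\le j<J}\sum_k(\tilde\theta_{jk}-\theta_{jk})^2\le2^{2vJ}\sum_{j\ge0}2^{j(1+2\vartheta-2v)}\le C2^{2vJ}.
$$
For each of the finitely many coefficients with $j<j_0$, (20) and (21) give $\mathbb E[\mathbf 1_\Omega(\tilde\theta_{jk}-\theta_{jk})^2]\le C(j_0)2^{2vJ}$. By Lemma 1(d),
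$$
\mathbb E\big[\mathbf 1_\Omega\|\mathcal A_J\tilde f-\mu\|^2\big]\le C(j_0)\rho^2
$$
uniformly over the ball. Choosing first $j_0$ and then $c_0$ large, we get
$$
\sup_\mu\mathbb P_\mu(\|\mathcal A_J\tilde f-\mu\|>c_0\rho)\le\min(\alpha,\beta).\tag{22}
$$
Thus the test (9) satisfies (ii) with $c=3c_0$. □

**Proof of Corollary 1.** We have $s''>0$, $4s''+1>s+\frac12$ and $v\ge1$. We can therefore choose $s_1$ with
$$
\max(v,s+\tfrac12)<s_1<v(4s''+1).
$$
The ball $B^s_{p,q}(M)$ contains a ball of $B^{s_1}_{2,1}$. Apply the lower bound of Theorem 1(b) to that ball, and take any $\gamma'$ strictly between $1-v/s_1$ and $4s''/(4s''+1)$. □

**Proof of Theorem 2.** Put $G_n=2^{nN+v(J-n)}$. For $A\ge N$, (15) gives $\eta2^{vJ}\asymp2^{-n_*(A-v)}$. Hence
$$
\eta G_n\asymp2^{-n_*(A-N)}\,2^{-(n_*-n)(N-v)},\qquad2^{-n_*(A-N)}\asymp\eta^\gamma,\tag{23}
$$
where $\gamma=0$ if $A=N$.

*Upper bounds.* Write $u_z=u_z^{n,J}$. By Lemma 1(b),
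$$
\sum_{z\ne0}\|u_z\|^2\le CG_n^2\sum_{z\ne0}|z|^{-2N}\le CG_n^2 .
$$
By (8), $E_{n,z}-u_z=-(I-P_n)u_z$. We bound the three parts of $\tilde f_n-P_J\mu$ in turn.

The bias is $-\sum_z\langle\mu,u_z\rangle E_{n,z}$. Its norm is at most $C\|\Delta_J\mu\|G_n\le C\eta G_n$.

The white noise part has second moment at most $\eta^2(\sum_z\|u_z\|^2+2^J)\le C\eta^2G_n^2$.

The random effects on levels $i<n$ do not enter. By Lemma 1(c), the contribution of a level $i\ge n$ has second moment at most
$$
\tau_i^2\Big(\sum_z\|Q_iu_z\|^2+2^i\Big)\le C2^{-2Ai}\,2^{2nN+2v(i-n)}=C2^{-2n(A-N)}\,2^{-2(A-v)(i-n)}.\tag{24}
$$
Contributions of different levels are independent and centred.

For $A>N$, (23) and (24) with $n=n_*$ give $\mathbb E\|\tilde f-P_J\mu\|^2\le C\eta^{2\gamma}$.

For $A=N$ we have $n_1\asymp\ln\eta^{-1}$. By (23), the bias and the white noise part of each $\tilde f_n$ with $n<2n_1$ are bounded by a positive power of $\eta$. By (24) and Minkowski's inequality, the random effect part of the average has second moment at most
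$$
\frac C{n_1^2}\sum_{i\ge n_1}\Big(\sum_{n_1\le n<2n_1,\ n\le i}2^{-(N-v)(i-n)}\Big)^2\le\frac C{n_1}.
$$
In both cases, Lemma 1(d) and Markov's inequality give (22), and hence (ii).

*Lower bounds.* Let $f_0(t)=\cos2\pi t$. By (5),
$$
1-|\hat\varphi(x)|^2\le\sum_{k\ge1}H(2^{-k}x+\tfrac12)^2\le C|x|^{2N}.
$$
Since $\|P_je_{\pm1}\|=|\hat\varphi(2^{-j})|$, it follows that $\|f_0-P_jf_0\|\le C2^{-jN}$. The function $f_1=\rho P_nf_0$ therefore satisfies
$$
\|\rho f_0-f_1\|\le C\rho2^{-nN},\qquad\sum_j\tau_j^{-2}\|Q_jf_1\|^2\le C\rho^2\sum_{j<n}2^{2j(A-N)}.\tag{25}
$$
For $A\le N$, take $2^{-nN}\asymp\eta$ and $f=\rho f_0$. Lemma 3 applies with $\rho=1$ if $A<N$, and with $\rho=n^{-1/2}$ if $A=N$.

For $A>N$, take $n=n_*$ and $\rho=\eta^\gamma\asymp\eta G_n$. By (23), the second bound in (25) is $O(1)$. If $s\ge A$, then $n=J$ and $\rho2^{-nN}\asymp\eta$, so Lemma 3 applies to $f=\rho f_0$.

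If $s<A$, we claim that
$$
\|\Delta_if_1\|\le C\rho2^{-nN-v(i-n)}\qquad(i\ge1).
$$
For $i\ge n$ this is Lemma 1(b), because $P_nf_0$ is a combination of $E_{n,\pm1}$ with bounded coefficients. For $1\le i<n$ it follows from (25), because $\Delta_if_0=0$. Since $\rho\asymp\eta G_n$, the function $f_1$ satisfies (17), and $2^{-Js}\asymp\eta$. Removing its frequencies $|\omega|\ge2^J$, as in the proof of Theorem 1, gives a function $f$ to which Lemma 3 applies. □

**Proof of Lemma 1.** We use the Ruelle–Perron–Frobenius theorem (see Walters, 1978). For the doubling map and a strictly positive Lipschitz weight, it states that the spectral radius of the transfer operator is an eigenvalue with a strictly positive continuous eigenfunction. It also provides a probability measure of full support that is an eigenvector of the adjoint for the same eigenvalue. In particular, $T_\kappa^k1\asymp\lambda_\kappa^k$ uniformly on the circle, and $\min T_21\le\lambda_2\le\max T_21$.

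(a) We have $T_21(x)=\Lambda(y)+\Lambda(1-y)$ with $y=\sin^2(\pi x/2)$. On $[0,1]$ the polynomial $\Lambda$ is convex and at least $1+Ny$. Hence
$$
2+N\le\lambda_2\le\Lambda(0)+\Lambda(1)=1+\binom{2N-1}{N}\le4^{N-1},
$$
which gives the bounds on $v$.

Let $T_2f_*=\lambda_2f_*$ with $f_*>0$. By the Cauchy–Schwarz inequality, $T_1\sqrt{f_*}\le\sqrt{2\lambda_2f_*}$. Equality at $x=0$ would make both terms of $T_2f_*(0)$ equal to $f_*(0)$, so that $\lambda_2=2$, which is false. Integrating against the eigenmeasure of $T_1$ therefore gives $\lambda_1<\sqrt{2\lambda_2}=2^{N-v+1/2}$.

(b) Put $\Pi_{n,K}(\omega)=\prod_{n<k\le K}L(2^{-k}\omega)$. Let $\omega\in\mathcal B_K$ with $\omega\equiv z\pmod{2^n}$. Since $1\le L(x)\le e^{C|x|}$, the product of the factors with $k>K$ lies between $1$ and $C$. So (5) gives
$$
|\hat\varphi(2^{-n}\omega)|\asymp|2^{-n}z|^N\,2^{-N(K-n)}\,\Pi_{n,K}(\omega).\tag{26}
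$$
As $\mathcal B_K$ is a complete residue system modulo $2^K$,
$$
\sum_{\omega\in\mathcal B_K,\ \omega\equiv z\ (\mathrm{mod}\ 2^n)}\Pi_{n,K}(\omega)^\kappa=(T_\kappa^{K-n}1)(2^{-n}z)\asymp\lambda_\kappa^{K-n}.\tag{27}
$$
Square (26), sum over $\omega$, and use (27) with $\lambda_2=2^{2(N-v)}$.

(c) The functions $\Delta_KE_{n,z}$, $z\in I_n$, are orthogonal. Thus (b) gives $\|P_n\Delta_K\|=\|\Delta_KP_n\|\le C2^{-v(K-n)}$ for $n\le K$. For $i<K$ take $n=i+1$. For $i\ge K$ the claim is trivial.

(d) For $z\in I_J$ we have $|\langle e_z,E_{J,z}\rangle|=|\hat\varphi(2^{-J}z)|\ge(2/\pi)^N$, so $\|\mathcal A_J\|\le(\pi/2)^N$. Moreover, $\mathcal A_JP_J=\mathcal A_J$ and $\mathcal A_Je_z=e_z$ for $z\in I_J$. The part of $\mu$ with frequencies outside $I_J$ has norm at most $C2^{-Js}$, and the claim follows. □

**Proof of Lemma 2.** Let $n=j+\ell$ and $K=\max(J,n)$. Then $2^{v(K-i)_+}=d_i$ for all $i\ge n$, and $d_n\le d_j$.

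Expand $\psi_{jk}=\sum_{z\ne0}x_zE_{n,z}$ and compare the Fourier coefficients at frequency $z$. By (5), $|\hat\psi(x)|\le C|x|^N$, so
$$
|x_z|=2^{-j/2}\frac{|\hat\psi(2^{-j}z)|}{|\hat\varphi(2^{-n}z)|}\le C_\ell2^{-n/2}|2^{-n}z|^N.\tag{28}
$$
Set $u=\sum_zx_zu_z^{n,K}$ and $w_{ih}=-\operatorname{Re}\langle u,\psi_{ih}\rangle$ for $i\ge n$. The $u_z^{n,K}$ are orthogonal, so (28) and Lemma 1(b) give $\|u\|\le C_\ell d_n$. Together with Lemma 1(c), this proves (11).

By (8), $P_nu=\psi_{jk}$. Hence $\theta_{jk}-\sum w_{ih}\theta_{ih}=\operatorname{Re}\langle u,\Delta_K\theta\rangle$. Since $K\ge J$, we have $\|\Delta_K\theta\|\le C$, and (10) follows.

For (12), let $i'=\min(i,K)$ and $\omega\in\mathcal B_K$. By (26), (28) and Lemma 1(b),
$$
|\langle u,e_\omega\rangle|\le C_\ell2^{-n/2}\,2^{(2v-N)(K-n)}\,\Pi_{n,K}(\omega).
$$
Also,
$$
|\langle\psi_{ih},e_\omega\rangle|\le2^{-i/2}|\hat\varphi(2^{-i-1}\omega)|\le C2^{-i/2}\,2^{-N(K-i')}\,\Pi_{i',K}(\omega),
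$$
by (26) and $L\ge1$ when $i<K$, and by $|\hat\varphi|\le1$ when $i\ge K$.

Now $\Pi_{n,K}=\Pi_{n,i'}\Pi_{i',K}$, and the first factor depends only on $\omega$ modulo $2^{i'}$. Applying (27) with $\kappa=2$ within each residue class, and then with $\kappa=1$, we get
$$
\sum_{\omega\in\mathcal B_K}\Pi_{n,i'}(\omega)\,\Pi_{i',K}(\omega)^2\le C2^n\lambda_1^{i'-n}\lambda_2^{K-i'}.
$$
Parseval's identity and Lemma 1(a) now yield
$$
|w_{ih}|\le C_\ell2^{(n-i)/2}\big(2^{2v-N}\lambda_1\big)^{i'-n}\le C_\ell2^{-(i-i')/2}\,2^{(v-\zeta)(i'-n)}\le C_\ell2^{-\zeta(i-n)}\frac{d_n}{d_i}.
$$
This proves (12).

Finally, $\sum w_{ih}^2<\infty$ and $\|\theta\|\le C/\eta$. Deleting all weights beyond a sufficiently fine level changes the sum in (10) by at most $1\le d_j$, uniformly in $\mu$, and leaves finitely many weights. □

**Proof of Lemma 3.** Let $\rho'=o(\rho)$ and $x=\rho'/\|f\|$, so that $x\to0$. For small $\eta$, the function $\mu=xf$ belongs to $\mathcal F(\rho')$. Compare $m_i\equiv0$ with $m_i=\mu$ for all $i$.

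The second model arises from the first by adding $xf_1$ to every $V_l$ and the drift $xf_2/\varepsilon$ to every $W_{i,l}$. These are shifts of independent Gaussian components. By the data processing inequality, the Kullback–Leibler divergence between the two laws of the full data (1) is at most
$$
\frac{x^2}2\Big(m\sum_j\tau_j^{-2}\|Q_jf_1\|^2+\eta^{-2}\|f_2\|^2\Big)\le Cx^2\to0.
$$
By Pinsker's inequality, their total variation distance tends to zero, which gives (i). □

## References

Abramovich, F., Angelini, C., 2006. Testing in mixed-effects FANOVA models. J. Statist. Plann. Inference 136, 4326–4348.

Antoniadis, A., Sapatinas, T., 2007. Estimation and inference in functional mixed-effects models. Comput. Statist. Data Anal. 51, 4793–4813.

Bickel, P.J., 1975. One-step Huber estimates in the linear model. J. Am. Statist. Assoc. 70, 428–434.

de Boor, C., DeVore, R.A., Ron, A., 1994. Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$. Trans. Amer. Math. Soc. 341, 787–806.

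Cai, T.T., Yuan, M., 2011. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. Ann. Statist. 39, 2330–2355.

Chhor, J., Mukherjee, R., Sen, S., 2022. Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

Daubechies, I., 1992. Ten Lectures on Wavelets. SIAM, Philadelphia.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, III. Ann. Statist. 19, 668–701.

Eirola, T., 1992. Sobolev characterization of solutions of dilation equations. SIAM J. Math. Anal. 23, 1015–1030.

Eubank, R.L., Speckman, P.L., 1994. Nonparametric estimation of functions with jump discontinuities. In: Change-Point Problems, IMS Lecture Notes 23, pp. 130–144.

Fan, A.H., Lau, K.-S., 1998. Asymptotic behavior of multiperiodic functions $G(x)=\prod_{n\ge1}g(x/2^n)$. J. Fourier Anal. Appl. 4, 129–150.

Freedman, D.A., 1975. On tail probabilities for martingales. Ann. Probab. 3, 100–118.

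Giacofci, M., Lambert-Lacroix, S., Picard, F., 2018. Minimax wavelet estimation for multisample heteroscedastic nonparametric regression. J. Nonparametr. Statist. 30. arXiv:1511.04556.

Ingster, Yu.I., 1982. Minimax nonparametric detection of signals in white Gaussian noise. Problems Inform. Transmission 18, 130–140.

Laurent, B., Loubes, J.-M., Marteau, C., 2012. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. Electron. J. Statist. 6, 91–122.

Mostafaiy, B., Dawood, M.A., 2026. Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

Speckman, P., 1988. Kernel smoothing in partial linear models. J. R. Statist. Soc. B 50, 413–436.

Spokoiny, V.G., 1996. Adaptive hypothesis testing using wavelets. Ann. Statist. 24, 2477–2498.

Villemoes, L.F., 1992. Energy moments in time and frequency for two-scale difference equation solutions and wavelets. SIAM J. Math. Anal. 23, 1519–1543.

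Walters, P., 1978. Invariant measures and equilibrium states for some mappings which expand distances. Trans. Amer. Math. Soc. 236, 121–153.
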